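# CONVERGENCE OF LINEARLY CONSTRAINED ADAPTIVE FILTERS IN $\mathbb R^N$: HALF A BASIS FOR SPAN ALGORITHMS, ONE EXTRA VECTOR FOR A NONLINEAR ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many vectors a linearly constrained adaptive filter must carry for its estimates to converge and its normalized costs to vanish. The costs are convex and eventually share a zero on the constraint set. Neither an interior point nor excitation is assumed. We first treat deterministic *span algorithms*, which update the estimate and $m$ auxiliary vectors by linear combinations whose coefficients may depend arbitrarily on the past. On a constraint set of dimension $n$, such an algorithm can succeed on all data if and only if $m\ge\lfloor n/2\rfloor$. A codimension version holds in Hilbert space. We then show that in $\mathbb R^N$ one auxiliary vector suffices if it is passed through an explicit scalar nonlinearity. The resulting filter keeps the cumulative error bound of the adaptive projected subgradient method up to a factor arbitrarily close to one.

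## 1. INTRODUCTION

The adaptive projected subgradient method (APSM) [2] drives a sequence of convex costs to zero under mild assumptions. Convergence of the estimates themselves is harder to obtain. The analyses in [2, 3] require the solution set to have a relative interior point with respect to a hyperplane. Yukawa and Yamada [1] transferred this theory to filters confined to a linear variety $V$, including the projected, embedded-constraint and constrained affine projection algorithms (PAPA, EAPA, CAPA). For these three algorithms, however, the solution set is itself a linear variety. The hypothesis then says that its codimension in $V$ is at most one.

In codimension two, a Fejér monotone sequence can rotate forever with vanishing steps [4, Example 2.10]. The weak-to-strong principle of [5] does not remove the difficulty, since it presupposes that weak cluster points are solutions. Weighted least squares does converge without excitation [6], but it carries a full matrix. It is therefore natural to ask how much memory convergence requires. The memory lower bounds in [7, 8] concern different tasks, namely fast minimization of one function and exact reproduction of ridge regression.

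We give two answers.

- For deterministic span algorithms with $m$ auxiliary vectors, the largest codimension that can be handled is exactly $2m+1$ (Theorem 1). For affine projection costs, the hypothesis of [1] is the case $m=0$. The lower bound holds for noiseless linear data with unrestricted input vectors, however the coefficients are computed.
- Outside the span class, one auxiliary vector suffices in $\mathbb R^N$, for every $N$ and every codimension (Theorem 2). A variant converges almost surely in linear regression with martingale difference noise of bounded conditional variance.

Several ingredients are borrowed. The slow rotation is the one in [4], and the use of Steiner points for nested sets comes from [9]. The markers in Section 3.2 are modeled on the betting form of Doob's upcrossing argument [10]. Section 4 is inspired by Ostrowski's theorem on connected sets of cluster points (see [4]).

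## 2. PRELIMINARIES

### 2.1 Mathematical Tools

Let $\mathcal H$ be a real Hilbert space and $M$ a closed subspace, and let $V:=M+v$ with $v\in M^\perp$. We write $P_C$ for the metric projection onto $C$, $d(\cdot,C)$ for the distance to $C$, and $X\ominus Y:=X\cap Y^\perp$. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$ and are padded with zeros.

A nonempty compact convex set $C\subset\mathbb R^n$ with support function $h_C$ has the *Steiner point*
$$\mathrm{st}(C):=n\int h_C(\xi)\,\xi\,d\xi ,$$
where $d\xi$ is the uniform probability measure on the unit sphere. This point belongs to $C$ [9]. If $C_0\supset C_1\supset\cdots$, the support functions decrease, so
$$\sum_k\|\mathrm{st}(C_{k+1})-\mathrm{st}(C_k)\|\le n\int\big(h_{C_0}-\lim_k h_{C_k}\big)\,d\xi<\infty. \tag{1}$$

### 2.2 The Problem and the Class of Span Algorithms

Let $\Theta_k:\mathcal H\to[0,\infty)$, $k\in\mathbb N$, be continuous and convex. As in [1, Theorem 1(b)], assume that for some unknown $K_0$,
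$$\Omega:=\{u\in V:\Theta_k(u)=0,\ \forall k\ge K_0\}\ne\emptyset. \tag{2}$$
At time $k$ the filter holds $u_k\in V$ and receives $\Theta_k(u_k)$ and a subgradient $\Theta_k'(u_k)$. Put
$$x_k:=P_M\Theta_k'(u_k),\qquad \varepsilon_k:=\Theta_k(u_k)/\|x_k\|,$$
with $\varepsilon_k:=0$ if $x_k=0$. The vector $x_k$ is a subgradient of the constraint-embedding function $\Theta_k\circ P_V$ of [1]. It satisfies
$$\langle x_k,z-u_k\rangle+\Theta_k(u_k)\le0,\qquad \forall z\in\Omega,\ \forall k\ge K_0. \tag{3}$$

**Problem 1** *Generate $(u_k)\subset V$ causally so that $u_k$ converges strongly and $\varepsilon_k\to0$.*

For a solution with $(x_k)$ bounded, we have $\Theta_k(u_k)\to0$. If the limit $\hat u$ also admits a bounded sequence of subgradients, the subgradient inequality gives $\Theta_k(\hat u)\to0$. These are the conclusions sought in [1, Theorem 1(b),(c)].

**Definition 1 (Span algorithms)** *A span algorithm with $m$ auxiliary vectors is a deterministic causal rule generating $u_k\in V$ and subspaces $S_k\subset M$ such that*
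$$\dim S_k\le m,\qquad u_{k+1}\in u_k+S_k+\mathbb Rx_k,\qquad S_{k+1}\subset S_k+\mathbb Rx_k. \tag{4}$$
*The choices in (4) may depend in any way on all past data.*

**Example 1** APSM on $V$ with any step-size rule has $m=0$. On linear data, PAPA, EAPA and CAPA of order $r$ obey (4) with $m=r-1$, where $S_k$ is spanned by the preceding projected inputs. Momentum, iterate averaging and anchoring at $u_0$ each cost one further vector.

## 3. A DETERMINISTIC ANALYSIS OF SPAN ALGORITHMS

### 3.1 A Subspace Game — Definition and Idea

The lower bound comes from a game between a data source and a filter, played in a Euclidean space $Z$ of dimension $2m+2$. In this subsection, orthogonal complements are taken in $Z$.

A *position* is a pair $(S,e)$, where $S$ is a subspace of dimension at most $m$ and $e\in Z$. These represent the memory and the estimation error. The source chooses a subspace $Y\perp S$ and a tolerance $\tau>0$. The filter replies with any position $(S^+,e^+)$ satisfying
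$$S^+\perp Y,\qquad P_Ye^+=P_Ye,\qquad \|e^+-P_Ye\|\le\tau. \tag{5}$$

**Definition 2 (Holding)** *For $\kappa>0$, we say that $S$ $\kappa$-holds a subspace $F$ if $\|P_Sb\|\ge\kappa\|b\|$ for all $b\in F$.*

The source tries to rotate the error slowly. To block the next step, the filter must hold the direction of that step. The source then starts a much smaller rotation elsewhere, and continues it until the direction is released. Every level of this recursion uses two dimensions and ties up one stored vector.

**Lemma 1** *Let $0\le q\le m+1$ and $\kappa,\eta>0$. Let $X,F\subset Z$ be subspaces with $\dim X=2m+2-q$ and $\dim F=q$. Start from a position with $S\subset X$ and $P_Xe\notin S$, and stop the play as soon as $S$ does not $\kappa$-hold $F$. Then the source has a strategy such that*

1. *every move has $Y\supset X^\perp$;*
2. *the tolerances sum to at most $\eta$;*
3. *in every play that never stops, $e$ fails to converge.*

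*Proof:* By (5), a move with $Y\supset X^\perp$ preserves the inclusion $S\subset X$ and the vector $P_{X^\perp}e$. It increases $\|P_Xe\|$ by at most its tolerance.

We use downward induction on $q$. If $q=m+1$, no $S$ can hold $F$, so there is nothing to prove. Let $q\le m$, and assume that the initial $S$ $\kappa$-holds $F$.

*Step 1: two consequences of holding.* Put $H:=X\ominus F$ and $C:=1+1/\kappa$. Then $\dim H\ge2$ and $X=H\oplus P_XF$. Suppose that $S\subset X$ $\kappa$-holds $F$. First,
$$\|y\|\le C\|P_Hy\|,\qquad\forall y\in X\ominus S. \tag{6}$$
Indeed, write $y=h+P_Xb$ with $h\in H$ and $b\in F$. Then $P_Sb=-P_Sh$, so $\kappa\|b\|\le\|h\|$.

Second, fix $\tau>0$ and $f\in H$ with $0<\|f\|\le1$. Call $S$ *$(f,\tau)$-blocking* if no $g\in X\ominus S$ satisfies $\|P_Hg-f\|\le\tau$. For $b\in F$, the vector $g:=(P_X-P_S)(f+b)$ lies in $X\ominus S$ and has $P_Hg=f-P_HP_S(f+b)$. Hence a blocking $S$ satisfies $\|P_S(f+b)\|>\tau$ for all $b\in F$.

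For $t\in\mathbb R$ and $\varrho:=\|P_S(tf+b)\|$, it follows that $|t|\le\varrho/\tau$ and $\kappa\|b\|\le\varrho+|t|$. Therefore a blocking $S$ $\kappa'$-holds $F+\mathbb Rf$, where
$$1/\kappa':=1/\tau+(1+1/\tau)/\kappa. \tag{7}$$

*Step 2: parameters.* By (6), the nonzero vector $P_{X\ominus S}e$ has a multiple $y_0$ for which $h_0:=P_Hy_0$ has norm one. Put $\alpha_0:=\|P_{\mathbb Ry_0}e\|>0$.

Fix a great circle of the unit sphere of $H$ through $h_0$. Let $h_n$ advance along it by the angles $\gamma/(n+1)$, and put $f_n:=h_{n+1}-h_n$. The sequence $(h_n)$ accumulates at every point of the circle. Choose $\gamma>0$, and then $\tau_n>0$, so that
$$\sum_n\|f_n\|^2\le\frac1{32C^2},\qquad \tau_n\le\|f_n\|,\qquad \sum_n\tau_n\le\min\Big\{\frac\eta2,\frac18,\frac{\alpha_0}{24}\Big\}. \tag{8}$$

*Step 3: the strategy.* Stage $n$ begins with a vector $y_n\in X\ominus S$ such that $b_n:=P_{\mathbb Ry_n}e$ has norm $\alpha_n>0$. It has three parts.

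(i) Play $Y=X^\perp\oplus\mathbb Ry_n$ with tolerance $\tau_n$. After the reply, $y_n\perp S$, $P_{\mathbb Ry_n}e=b_n$, and $\|P_Xe-b_n\|\le\tau_n$.

(ii) We now have $P_{X\ominus S}e\ne0$ and $\dim(X\ominus S)\ge2$. Choose $\tilde y_n\in X\ominus S$, linearly independent of $P_{X\ominus S}e$, and put $X':=X\ominus\mathbb R\tilde y_n$. Taking $\tilde y_n$ close enough to $y_n$ gives
$$\|\tilde y_n-y_n\|\le\tau_n,\qquad\|P_{X'}e\|\le2\tau_n .$$
By construction, $S\subset X'$ and $P_{X'}e\notin S$.

(iii) While $S$ is $(f_n,\tau_n)$-blocking, follow the inductive strategy for $X'$ and $F+\mathbb Rf_n$, with the constant (7) and total tolerance $\tau_n$. At the first nonblocking position, choose $g\in X\ominus S$ with $\|P_Hg-f_n\|\le\tau_n$. Begin the next stage with $y_{n+1}:=\tilde y_n+g$. This vector is orthogonal to $S$ because $S\subset X'$.

All moves have $Y\supset X^\perp$, and the tolerances sum to at most $2\sum_n\tau_n\le\eta$.

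*Step 4: the error stays large.* The construction and (8) give
$$\|P_Hy_n-h_n\|\le2\sum_l\tau_l\le1/4 .$$
Thus $3/4\le\|y_n\|\le2C$ by (6). Applying (6) to $g$ gives $\|y_{n+1}-y_n\|\le3C\|f_n\|$. The angle $\phi_n$ between the lines $\mathbb Ry_n$ and $\mathbb Ry_{n+1}$ therefore satisfies $\sin\phi_n\le4C\|f_n\|$. Consequently,
$$\prod_n\cos\phi_n\ge1-\sum_n\sin^2\phi_n\ge1/2 .$$

During (iii), only $P_{X'}e$ changes, and its norm stays at most $3\tau_n$. So $e$ moves by at most $5\tau_n$, and $\|P_Xe-b_n\|\le6\tau_n$ at the end of the stage. Hence $\alpha_{n+1}\ge\alpha_n\cos\phi_n-6\tau_n$. By (8), $\alpha_n\ge\alpha_0/4$ at every stage reached. In particular, the strategy is well defined.

*Step 5: divergence.* Consider a play that never stops. If some part (iii) lasts forever, Step 1 shows that the inner play never stops. Then $e$ diverges by induction.

Otherwise all stages occur. Suppose that $P_Xe\to\hat e$, so that $b_n\to\hat e$. Take $h$ on the great circle with $h\perp\hat e$. Infinitely often $\langle h,y_n\rangle\ge1/2$, and at those stages
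$$|\langle h,b_n\rangle|=\alpha_n\frac{|\langle h,y_n\rangle|}{\|y_n\|}\ge\frac{\alpha_0}{16C}.$$
This contradicts $\langle h,b_n\rangle\to0$. □

### 3.2 The Exact Memory Threshold

**Theorem 1** *Let $m\in\mathbb N$.*

*(a)* **Sufficiency :** *There is a span algorithm with $m$ auxiliary vectors that solves Problem 1, with $\sum_k\varepsilon_k^2<\infty$, whenever $\Omega$ contains a closed linear variety of codimension at most $2m+1$ in $V$.*

*(b)* **Necessity :** *Let $\dim M\ge2m+2$. Fix any span algorithm with $m$ auxiliary vectors and any $u^*\in V\setminus(u_0+S_0)$. There are unit vectors $x_k$, all in one $(2m+2)$-dimensional subspace of $M$, such that for the costs $\Theta_k(u):=|\langle x_k,u-u^*\rangle|$, either $(u_k)$ does not converge weakly or $\liminf_k\varepsilon_k>0$.*

*(c)* **Half a basis :** *If $\dim M=n<\infty$, the least $m$ for which a span algorithm solves Problem 1 under (2) alone is $\lfloor n/2\rfloor$. If $\dim M=\infty$, no finite $m$ suffices.*

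*Proof of* (a) :

*Step 1: reduction to dimension $2m+1$.* By (3), every $x_k$ with $k\ge K_0$ is normal to the variety in the hypothesis. These vectors therefore lie in a subspace of dimension at most $2m+1$.

Keep track of a subspace $X$, initially $\{0\}$. When $x_k\notin X$, replace $X$ by $X+\mathbb Rx_k$ if this has dimension at most $2m+1$, and by $\mathbb Rx_k$ otherwise. In either case keep the estimate, clear the memory, and restart the construction below.

At most one replacement of the second kind occurs from time $K_0$ on, so there are finitely many restarts. After shifting time and the origin, we may assume that $u_0=0$, $S_0=\{0\}$, and $x_k\in X$ for all $k$, with $\dim X\le2m+1$. We work in $X$.

*Step 2: a reference sequence.* Put
$$H_k:=\{w\in X:\langle x_k,w-u_k\rangle+\Theta_k(u_k)\le0\}.$$
Fix $z\in\Omega$. By (3), $P_Xz\in H_k$ for all large $k$.

Let $C_0:=\{0\}$. Set $C_{k+1}:=C_k\cap H_k$ if this set is nonempty. Otherwise reset $C_{k+1}$ to the closed ball of radius $k+1$ about $0$. After a sufficiently late reset the sets contain $P_Xz$ forever, so there are finitely many resets. By (1), $p_k:=\mathrm{st}(C_k)$ satisfies
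$$\sum_k\|p_{k+1}-p_k\|<\infty,\qquad p_{k+1}\in H_k\ \text{ for all large }k. \tag{9}$$

*Step 3: the algorithm.* Let $T_k:=S_k+\mathbb Rx_k$, and let $P_{k+1}$ be the projection onto $X\ominus T_k$. Update
$$u_{k+1}:=u_k+P_{T_k}(p_{k+1}-u_k). \tag{10}$$
This is a CAPA-type step in which $S_k$ supplies additional linear constraints.

To choose these constraints, define *clocks* $i=0,\dots,m$. Clock $i$ ticks at $t_0:=1$. Its tick $t_{\nu+1}$ is the least $l>t_\nu$, if there is one, such that
$$\sigma_{i+1}(P_lP_{l-1}\cdots P_{t_\nu})\le1/2 .$$
The steps $t_\nu\le k<t_{\nu+1}$ form its $\nu$th *period*. The last period may be infinite.

For $1\le i\le m$ and $j\ge1$, introduce a *marker* $a^{i,j}_k$, initially $u_0$. At step $k$ it jumps to $a^{i,j}_{k+1}:=u_{k+1}$ if all of the following hold:

- $j\le k$;
- $\|u_{k+1}-a_k^{i,j}\|>2^{-j}$;
- it has not yet jumped in the current period of clock $i$.

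Otherwise it stays where it is. Put
$$\pi_k^i:=u_k-\sum_{j\ge1}2^{-j}a_k^{i,j}.$$
Let $S_{k+1}\subset T_k$ be a subspace of dimension $\min\{m,\dim T_k\}$ containing $P_{T_k}\pi^1_{k+1},\dots,P_{T_k}\pi^m_{k+1}$. The rule is causal and obeys (4). The reference points and markers serve only to select coefficients.

*Step 4: basic estimates.* Let $\hat x_k$ be a unit vector spanning $T_k\ominus S_k$, or $0$ if $T_k=S_k$. For $k\ge1$, the range of $P_k$ is orthogonal to $S_k$. Thus
$$P_{k+1}y=y-\langle\hat x_k,y\rangle\hat x_k,\qquad\forall y\in\operatorname{ran}P_k .$$
Suppose that $y_s\in\operatorname{ran}P_s$ and $y_{k+1}=P_{k+1}(y_k+\xi_k)$. Then
$$\Big(\sum_{k=s}^l\langle\hat x_k,y_k\rangle^2\Big)^{1/2}\le\|y_s\|+\sum_{k=s}^{l-1}\|\xi_k\|. \tag{11}$$
For $\xi_k\equiv0$ this follows from the Pythagorean theorem, and the general case follows by superposition.

The error $e_k:=u_k-p_k$ satisfies $e_{k+1}=P_{k+1}(e_k+p_k-p_{k+1})$. For $k\ge1$,
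$$u_{k+1}-u_k=-\langle\hat x_k,e_k\rangle\hat x_k+P_{T_k}(p_{k+1}-p_k). \tag{12}$$
By (9) and (11), $(u_k)$ is bounded and
$$\sum_k\langle\hat x_k,e_k\rangle^2<\infty,\qquad\sum_k\|u_{k+1}-u_k\|^2<\infty. \tag{13}$$
Since $x_k\perp e_{k+1}$, we have $u_{k+1}\in H_k$ for large $k$, and hence $\varepsilon_k\le\|u_{k+1}-u_k\|$. Thus $\sum_k\varepsilon_k^2<\infty$. It remains to prove convergence.

If $\dim T_k\le m$ eventually, then $S_k$ is eventually increasing and hence eventually constant. In that case $\hat x_k=0$ eventually, and (12) gives convergence.

Otherwise $\operatorname{rank}P_{k+1}\le(2m+1)-(m+1)=m$ infinitely often, so clock $m$ ticks infinitely often. Let $i$ be the least index whose clock ticks infinitely often, and let $t_\nu$ be its ticks. If $i=0$, each period halves the error up to summable perturbations, so $e_k\to0$ and $(u_k)$ converges. Assume from now on that $i\ge1$, and drop the superscript $i$.

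*Step 5: contraction modulo a subspace.* Let $s$ be the last tick of clock $i-1$, and put $\Phi_k:=P_k\cdots P_s$. Then $\sigma_i(\Phi_k)>1/2$ for all $k>s$. The operators $\Phi_k^*\Phi_k$ decrease to a limit whose $i$th largest eigenvalue is at least $1/4$. So there is an $i$-dimensional subspace $E$ with $\|\Phi_k\xi\|\ge\|\xi\|/2$ for all $\xi\in E$ and $k\ge s$.

Put $E_k:=\Phi_kE$, and let $\zeta_1,\dots,\zeta_i$ be an orthonormal basis of $E$. By (11),
$$\sum_{k\ge s}\|P_{E_k}\hat x_k\|^2\le4\sum_{l=1}^i\sum_{k\ge s}\langle\hat x_k,\Phi_k\zeta_l\rangle^2\le4i. \tag{14}$$

The volume $\omega_k$ spanned by $\Phi_k\zeta_1,\dots,\Phi_k\zeta_i$ decreases to a positive limit. The contraction $B_\nu:=P_{t_{\nu+1}}\cdots P_{t_\nu}$ multiplies $(i+1)$-dimensional volumes by at most $1/2$. For $t_\nu\ge s$, this gives
$$\omega_{t_{\nu+1}}\,d(B_\nu y,E_{t_{\nu+1}})\le\tfrac12\,\omega_{t_\nu}\,d(y,E_{t_\nu}).$$
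Hence there is $\nu_0$, with $t_{\nu_0}\ge s$, such that
$$d(B_\nu y,E_{t_{\nu+1}})\le\tfrac23\,d(y,E_{t_\nu}),\qquad\forall y\in X,\ \forall\nu\ge\nu_0. \tag{15}$$

*Step 6: each marker jumps finitely often.* Put $\bar a_k:=\sum_j2^{-j}a_k^j$ and $\rho_k:=P_k\pi_k$. The choice of memory gives $\pi_k-\rho_k\in S_k$. Since also $u_{k+1}-u_k\in T_k$, we obtain
$$\langle\hat x_k,\pi_k\rangle=\langle\hat x_k,\rho_k\rangle,\qquad\rho_{k+1}=P_{k+1}(\rho_k+\bar a_k-\bar a_{k+1}). \tag{16}$$

Let $\ell_{\nu,j}$ be the length of the jump of marker $j$ in period $\nu$, or $0$ if it does not jump. Put $D_\nu:=\sum_j2^{-j}\ell_{\nu,j}^2$, which is finite because $(u_k)$ is bounded. The total variation of $\bar a_k$ in that period is at most $\sum_j2^{-j}\ell_{\nu,j}\le\sqrt{D_\nu}$.

Because $P_{k+1}E_k=E_{k+1}$, the projections do not increase the distance to these subspaces. By (15) and (16), $\delta_\nu:=d(\rho_{t_\nu},E_{t_\nu})$ therefore satisfies
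$$\delta_{\nu+1}\le\tfrac23\delta_\nu+\sqrt{D_\nu}.$$

Fix $\nu_1\ge\nu_0$. In the rest of this step, sums over $\nu$ and $k$ range over the periods $\nu_0,\dots,\nu_1$. With $D:=\sum_\nu D_\nu$, the last inequality yields
$$\Big(\sum_\nu\delta_\nu^2\Big)^{1/2}\le3\delta_{\nu_0}+3\sqrt D .$$

In period $\nu$, split $\rho_k$ into two parts. The first is the image of $P_{E_{t_\nu}}\rho_{t_\nu}$ under the successive projections. It lies in $E_k$ and has norm at most $R:=\sup_k\|\pi_k\|<\infty$. The remainder obeys (11) with right side at most $\delta_\nu+\sqrt{D_\nu}$. Together with (14) and (16), this gives
$$\Big(\sum_k\langle\hat x_k,\pi_k\rangle^2\Big)^{1/2}\le2R\sqrt i+3\delta_{\nu_0}+4\sqrt D. \tag{17}$$

Now let $W_k:=\sum_j2^{-j}\|u_k-a_k^j\|^2\ge0$. At step $k$, the motion of the estimate changes $W_k$ by $2\langle\pi_k,u_{k+1}-u_k\rangle+\|u_{k+1}-u_k\|^2$. A jump of marker $j$ then lowers it by $2^{-j}\ell_{\nu,j}^2$. Summing,
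$$D\le W_{t_{\nu_0}}+\sum_k\|u_{k+1}-u_k\|^2+2\sum_k\langle\pi_k,u_{k+1}-u_k\rangle .$$
Insert (12), and apply the Cauchy–Schwarz inequality with (9), (13) and (17). We get $D\le A(1+\sqrt D)$, where $A$ does not depend on $\nu_1$. Hence $D$ stays bounded as $\nu_1\to\infty$. Each jump of marker $j$ contributes more than $8^{-j}$ to $D$, so that marker jumps finitely often.

*Step 7: convergence.* Every period ends. Thus marker $j$ is eventually always allowed to jump, yet never does. So $u_k$ eventually stays within $2^{-j}$ of a fixed point. This holds for every $j$, and $(u_k)$ is a Cauchy sequence.

*Proof of* (b) : Choose a subspace $Z\subset M$ of dimension $2m+2$ containing $S_0$ and $u_0-u^*$. Apply Lemma 1 with $X=Z$ and $F=\{0\}$, so that no play ever stops.

We realize a move $(Y,\tau)$ as follows. Put $T:=Z\ominus Y$ and $e_k:=u_k-u^*$. While $\|P_Te_k\|>\tau$, present
$$x_k:=P_Te_k/\|P_Te_k\| .$$
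The cost $\Theta_k$ then has gradient $x_k$ at $u_k$, and $\varepsilon_k=\|P_Te_k\|>\tau$. By (4), the memory stays in $T$ and $P_Ye_k$ is unchanged.

If this lasts forever, then $\liminf_k\varepsilon_k\ge\tau$. If it ends, the current pair $(S_k,e_k)$ is a legal reply (5). Suppose that every move ends. By Lemma 1 the replies do not converge, so infinitely many moves present data and an infinite data sequence is defined. The sequence $(e_k)$ diverges in the finite-dimensional space $Z$, and hence does not converge weakly.

*Proof of* (c) : A point of $\Omega$ is a linear variety of codimension $n$ in $V$. So (a) applies if $n\le2m+1$, and (b) applies otherwise. □

**Remark 1** *In (b), $\Omega$ contains $u^*+(M\ominus Z)$, so the codimension in (a) is sharp. In particular, no step-size rule makes PAPA, EAPA or CAPA of order $r$ solve Problem 1 on all consistent linear data when $\dim M\ge2r$.*

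**Remark 2** *Definition 1 does not charge for computing coefficients. This strengthens (b), but it means that (a) proves exactness of the bound rather than giving an economical implementation. The inputs in (b) are unrestricted, as array snapshots are; they need not come from a tapped delay line. The same source defeats a randomized span algorithm if it can observe $u_k$ and $S_k$. Hidden randomness against data fixed in advance is not covered.*

## 4. DERIVATION OF A CONVERGENT ALGORITHM WITH ONE AUXILIARY VECTOR

Theorem 1 shows that a deterministic filter needs an operation other than linear combination if a fixed number of vectors is to serve in all dimensions. We now show that one scalar nonlinearity is enough. Throughout this section, $\mathcal H=\mathbb R^N$.

### 4.1 A Digit-Doubling Recursion

Write $t=\lfloor t\rfloor+\sum_{l\ge1}d_l2^{-l}$ in binary, without an infinite tail of ones. Define
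$$Q(t):=\lfloor t\rfloor+3\sum_{l\ge1}d_l4^{-l}.$$
Thus $Q$ writes every digit after the binary point twice. Let $R_j(t):=2^{-j}\lfloor2^jt+1/2\rfloor$ denote rounding to $j$ digits. Comparing the coefficients of $d_l$ gives
$$Q=\sum_{j\ge0}2^{-j-1}R_j. \tag{18}$$
Both maps act on vectors coordinatewise.

Fix $\theta>0$. For increments $w_k\in M$ and $c_0=a_0=0$, consider
$$\begin{aligned}u_k&:=v+c_k+\theta P_M(c_k-a_k),\\ c_{k+1}&:=c_k+w_k,\\ a_{k+1}&:=Q\big((c_{k+1}+a_k)/2\big).\end{aligned} \tag{19}$$
Every $u_k$ lies in $V$. The state is $(c_k,a_k)$, or equivalently $(u_k,a_k)$.

**Lemma 2** *The recursion (19) has the following properties.*

*(i) For every $z\in V$ there are numbers $J_k\ge\|u_k-z\|^2/(1+\theta)$, with $J_0=\|v-z\|^2$, such that*
$$J_{k+1}\le J_k+2\langle w_k,u_k-z\rangle+(1+\theta)\|w_k\|^2-\theta\|a_{k+1}-a_k\|^2. \tag{20}$$

*(ii) If $a_{k+1}-a_k\to0$, then $(u_k)$ converges.*

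*Proof:* Put $s_k:=(c_{k+1}+a_k)/2$.

(i) By (18), $Q$ is nondecreasing. Hence $\psi(t):=\int_0^tQ$ is convex and $Q(t)\in\partial\psi(t)$. Since $Q(0)=0$ and
$$\int_0^tR_j=\tfrac12t^2-\tfrac12d(t,2^{-j}\mathbb Z)^2,$$
we have $0\le\psi(t)\le t^2/2$, and $t^2/2-\psi(t)$ is bounded. The convex conjugate $\psi^*$ is therefore finite, with $\psi^*(0)=0$ and $\psi^*(t)\ge t^2/2$. Define
$$G(a):=4\sum_{l=1}^N\psi^*(a^{(l)})-2\|a\|^2\ge0,$$
$$J_k:=\|v+c_k-z\|^2+\theta\|c_k-a_k\|^2+\theta G(a_k).$$
The lower bound on $J_k$ follows from the Cauchy–Schwarz inequality.

Because $w_k\in M$, replacing $c_k$ by $c_{k+1}$ changes $J_k$ by exactly $2\langle w_k,u_k-z\rangle+(1+\theta)\|w_k\|^2$. Next, as a function of $a$,
$$\|c_{k+1}-a\|^2+G(a)+\|a-a_k\|^2=4\Big(\sum_l\psi^*(a^{(l)})-\langle s_k,a\rangle\Big)+\text{const}.$$
This is minimized at $a=Q(s_k)=a_{k+1}$. Comparison with $a=a_k$ gives (20).

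(ii) Suppose that $R_j(s_k)\ne R_j(s_{k-1})$. All terms of (18) are nondecreasing, so they cannot cancel, and
$$\|a_{k+1}-a_k\|=\|Q(s_k)-Q(s_{k-1})\|\ge2^{-2j-1}.$$
Hence $R_j(s_k)$ is eventually constant for each $j$. Since $|R_j(t)-t|\le2^{-j-1}$, the sequence $(s_k)$ is Cauchy. By (18) and dominated convergence, $(a_k)$ converges. So do $c_{k+1}=2s_k-a_k$ and $u_k$. □

### 4.2 Convergence without Interior Points or Excitation

**Theorem 2** *Let $V\subset\mathbb R^N$ be any linear variety and let $\theta>0$.*

*(a)* **Convex costs :** *Assume (2). Run (19) with $\lambda_k$ in a compact subinterval of $(0,2)$ and*
$$w_k:=-\frac{\lambda_k}{1+\theta}\,\frac{\Theta_k(u_k)}{\|x_k\|^2}\,x_k\qquad(w_k:=0\text{ if }x_k=0).$$
*Then $(u_k)$ converges and $\sum_k\varepsilon_k^2<\infty$. If $K_0=0$, then for all $z\in\Omega$,*
$$\sum_k\lambda_k(2-\lambda_k)\varepsilon_k^2\le(1+\theta)\|u_0-z\|^2,\qquad\sup_k\|u_k-z\|^2\le(1+\theta)\|u_0-z\|^2. \tag{21}$$

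*(b)* **Noisy linear data :** *Let $y_k=\langle\mathbf x_k,u^*\rangle+n_k$ with a fixed $u^*\in V$. Let $(\mathcal F_k)$ be a filtration for which $\mathbf x_k$ and all earlier data are $\mathcal F_k$-measurable. Assume $\mathbb E[n_k\mid\mathcal F_k]=0$ and $\mathbb E[n_k^2\mid\mathcal F_k]\le\sigma^2$. Run (19) with*
$$w_k:=\frac{y_k-\langle\mathbf x_k,u_k\rangle}{(1+\theta)r_k}\,P_M\mathbf x_k,\qquad r_k:=1+\sum_{l\le k}\|P_M\mathbf x_l\|^2 .$$
*Then, almost surely, $(u_k)$ converges (not necessarily to $u^*$) and $\sum_k\langle\mathbf x_k,u_k-u^*\rangle^2/r_k<\infty$.*

*Proof of* (a) : Take $z\in\Omega$. For $k\ge K_0$, (3) and (20) give
$$J_{k+1}\le J_k-\frac{\lambda_k(2-\lambda_k)}{1+\theta}\varepsilon_k^2-\theta\|a_{k+1}-a_k\|^2 .$$
Since $J_k\ge0$, both subtracted terms are summable. Lemma 2(ii) gives convergence. If $K_0=0$, then (21) follows from $J_0=\|u_0-z\|^2$ and the lower bound on $J_k$.

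*Proof of* (b) : The gain is the stochastic gradient gain of [11]. Take $z=u^*$, and put $\beta_k:=\langle P_M\mathbf x_k,u^*-u_k\rangle$, so that $y_k-\langle\mathbf x_k,u_k\rangle=\beta_k+n_k$. From (20) and $\|P_M\mathbf x_k\|^2\le r_k$,
$$\mathbb E\big[J_{k+1}+\theta\|a_{k+1}-a_k\|^2\,\big|\,\mathcal F_k\big]\le J_k-\frac{\beta_k^2}{(1+\theta)r_k}+\sigma^2\frac{\|P_M\mathbf x_k\|^2}{r_k^2}.$$
We always have $\sum_k\|P_M\mathbf x_k\|^2/r_k^2\le1$. Taking expectations and summing shows that $\sum_k\|a_{k+1}-a_k\|^2$ and $\sum_k\beta_k^2/r_k$ have finite means. Both are therefore finite almost surely, and Lemma 2(ii) applies. □

**Remark 3** *APSM satisfies (21) with $\theta=0$. Recursion (19) adds one application of $P_M$, $N$ evaluations of $Q$, and $O(N)$ arithmetic operations per step. Monotone approximation at every single step is not claimed.*

**Remark 4** *The auxiliary vector does not need infinitely many digits. Suppose that $a_{k+1}=Q(s_k+\zeta_k)$ with $\sum_k\|\zeta_k\|^2<\infty$. The comparison in Lemma 2(i) then acquires the extra term*
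$$4\langle\zeta_k,a_{k+1}-a_k\rangle\le\tfrac12\|a_{k+1}-a_k\|^2+8\|\zeta_k\|^2,$$
*and the argument for (ii) applies to $s_k+\zeta_k$. The convergence and summability statements of Theorem 2 therefore remain true if $s_k$ is truncated to $\lceil\log_2(k+2)\rceil$ fractional digits.*

## 5. CONCLUSION

We have determined the memory that deterministic span algorithms need in order to converge, with vanishing normalized costs, on all eventually consistent convex data. On an $n$-dimensional constraint set it is exactly $\lfloor n/2\rfloor$ auxiliary vectors. The codimension-one hypothesis of the existing analysis is thus optimal for memoryless span updates, and for affine projection costs each stored vector raises the admissible codimension by two. In $\mathbb R^N$, one coordinatewise nonlinearity removes the hypothesis at the cost of a single auxiliary vector. Whether hidden randomness helps span algorithms on data fixed in advance remains open.
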